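\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The Price of Persistent Noise in Crowdsourced PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many labels are needed to PAC learn from a crowd whose mistakes are random but persistent. For this model, Heinecke and Reyzin state a bound in which $d/\epsilon$ is multiplied only by a function of the best worker's noise rate. We show that no algorithm achieves this on all distributions: with one worker of constant noise rate among many weak ones, the baseline they set out to beat is already optimal up to logarithms. More generally, we prove a lower bound for every crowd in terms of a sequential test on a single point. For crowds with a reliable majority and $\delta\ge 2^{-d}$, we give an algorithm that matches its leading term, up to constant factors in the number of labels and in $\delta$, without knowing the noise rates. For large $d$ and noise rates $\eta_1\le\dots\le\eta_n$, the optimal coefficient of $d/\epsilon$ is $\sum_{m<n}\prod_{i\le m}4\eta_i(1-\eta_i)$, up to logarithms in $n$. In particular, logarithmically many good workers are necessary and sufficient to make the rest of the crowd irrelevant.
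\end{abstract}

\section{Introduction and previous work}

\subsection{Overview}

In this paper, we ask how much a learner can save by finding the good workers in a crowd. We use the model of Heinecke and Reyzin~\cite{HR19}, where each of $n$ workers has a private noise rate and repeats the same answer when shown the same point. Their algorithm builds a small ground-truth set by voting, uses it to select a good worker, and gives that worker the remaining tasks. In the resulting bound, the quality of the rest of the crowd does not affect the leading term as the target error $\epsilon$ becomes small.

The last step of their analysis needs fresh noise on every draw. Persistence rules this out when points recur, as they do when the distribution is uniform on a finite corpus. One might hope to repair the algorithm by voting on a few frequent points. We show that no repair is possible, and we find the correct bound.

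Consider one expert with noise rate $\eta\le 1/4$ among many workers with noise rate $(1-\gamma)/2$. For VC dimension $d$ and failure probability $\delta\ge 2^{-d}$, the optimal number of tasks has leading term
\begin{equation}\label{eq:intro}
\Theta\left(\frac{d}{\epsilon}+\frac{\eta d+\ln_+(\eta d/\delta)}{\epsilon\gamma^2}\right),
\end{equation}
up to a constant factor in $\delta$, where $\ln_+=\max(0,\ln)$. Thus an expert who is right $99\%$ of the time saves only a constant factor over having no expert.

Equation~\ref{eq:intro} is a case of a general result (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Let $S(t)$ be the expected number of tasks the crowd needs to confirm a correct guess about one label, if an incorrect guess may pass with probability at most $t$. Then the leading term is, in the same sense,
\[
\frac1\epsilon\,\sup_{1\le k\le d}\;k\,S\!\left(\frac kd\,\delta^{1/k}\right).
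\]
The idea is that a learner has to search $k/\epsilon$ points of mass $\epsilon/k$ for about $d$ mistakes, and can afford to overlook only $k$ of them. The lower bound makes this precise for adaptive learners. The upper bound shows that no concept class or distribution is harder than this search problem. Theorem~\ref{thm:formula} turns the answer into the product formula in the abstract.

\subsection{Previous work}

\paragraph{Classification noise and persistence.}
Random label noise in PAC learning goes back to Angluin and Laird~\cite{AL88}, and worker-specific noise rates to Dawid and Skene~\cite{DS79}. Goldman~et~al.~\cite{GKS93} study persistent noise for a single oracle. With a crowd, a persistent mistake can be undone by asking other workers, and we measure what this costs.

\paragraph{PAC learning in crowdsourcing.}
The closest work is~\cite{HR19}, whose bounds we recall in Section~\ref{sec:baseline}. Garg~et~al.~\cite{GBSS12} give sample bounds for several annotators with independent noise on each example. Awasthi~et~al.~\cite{ABHM17} learn with a constant number of tasks per example when a strong majority of the workers is perfect. Zeng and Shen~\cite{ZS23} extend their approach to mixtures of adversarial and Massart workers, using a trusted oracle. We borrow the filtering idea of~\cite{ABHM17}: stop quickly when the workers support the current hypothesis, and pay for a full vote only on suspected mistakes. There it is enough to catch a constant fraction of the mistakes. In our setting, the fraction must depend on the mass of the point. We know of no earlier lower bound for the model of~\cite{HR19} that uses persistence.

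\paragraph{Voting and sequential filtering.}
Karger~et~al.~\cite{KOS14} and Gao~et~al.~\cite{GLZ16} find optimal budgets and error exponents for labeling a fixed set of items, without a concept class. The exponent in~\cite{GLZ16} is the Chernoff information, which corresponds to a factor of $2\sqrt{\eta_i(1-\eta_i)}$ per worker. Our formula contains the square of this factor, because it tracks the product of two error probabilities. The function $S$ is the value of a sequential testing problem in the sense of Wald~\cite{Wald47}. Parameswaran~et~al.~\cite{PBG14} compute crowd filtering strategies of this kind, but do not study learning.

\paragraph{Proof techniques.}
Sparse concepts are a standard hard case for active learning; see Hanneke and Yang~\cite{HY15}. Lemma~\ref{lem:product} is a direct product argument in the style of Nisan~et~al.~\cite{NRS99} and Drucker~\cite{Dru12}. Lemma~\ref{lem:net} is a version of the $\epsilon$-net theorem of Haussler and Welzl~\cite{HW87}. Using knowledge of the distribution to localize a learner and remove a logarithm appears in Bshouty~et~al.~\cite{BLL09}. We also use the familiar statistical device of training on each half of the data to predict the other.

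\section{Model and preliminaries}\label{sec:model}

Let $\C$ be a class of functions from $X$ to $\{-1,+1\}$ with VC dimension at most $d$, subject to the usual measurability conditions. Let $c\in\C$ be the target and $\D$ an arbitrary distribution on $X$. Worker $w_i$, for $1\le i\le n$, has noise rate $\eta_i\in[0,1/2]$ and \emph{advantage} $\gamma_i=1-2\eta_i$. We write $\bar\gamma$ for the average advantage. For the analysis, we number the workers so that $\gamma_1\ge\dots\ge\gamma_n$.

The table of answers is drawn once: $w_i(x)\neq c(x)$ with probability $\eta_i$, independently over pairs $(i,x)$. A \emph{task} reveals one entry of the table. Unlabeled draws from $\D$ are free. An algorithm \emph{learns $\C$ with $Q$ tasks} if, for every $c$ and $\D$, with probability at least $1-\delta$ it assigns at most $Q$ tasks and returns a hypothesis with error less than $\epsilon$. In our learning guarantees, $\epsilon\le1/2$ and $\delta\le 1/100$. All implied constants are absolute.

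\begin{definition}[Test]
A test receives a point and a guess for its label. It asks workers adaptively, possibly at random, and observes whether each agrees with the guess. It then accepts or rejects. It is charged the number of tasks assigned if it accepts, and $n$ if it rejects. Its \emph{cost} is its expected charge when the guess is right. Its \emph{miss probability} is the probability of accepting when the guess is wrong.
\end{definition}

The charge for rejecting pays for a vote of the whole crowd.

\begin{definition}[Price of a Crowd]
Let $S(t)$ be the least cost of a test with miss probability at most $t$. For $\delta\in(0,1)$ and real $k\in[1,d]$, let
\[
\tau_k(\delta)=\frac kd\,\delta^{1/k},\qquad
\Psi(d,\delta)=\sup_{1\le k\le d}k\,S(\tau_k(\delta)),\qquad
\Phi=\sup_{0<t\le1}t\,S(t).
\]
\end{definition}

The least cost is attained, since a test is a mixture of finitely many decision trees. The function $S$ is nonincreasing, and so $\Psi$ is nonincreasing in $\delta$.

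\begin{lemma}\label{lem:basic}
The following hold for every crowd.
\begin{enumerate}
\item[(a)] $1-t\le S(t)\le n$. In particular, $\Phi\ge1/4$.
\item[(b)] $\max(1,dt)\,S(t)\le\Psi(d,\delta)$ for $t\in[\delta/d,1]$.
\item[(c)] $k\,S(a\tau_k(\delta))\le\Psi(d,a\delta)/a$ for $a\in(0,1]$ and $k\in[1,d]$.
\item[(d)] $d\Phi-n\le\Psi(d,\delta)\le 2d\Phi+n\log_2(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A test that accepts with probability $q$ before asking anyone has miss probability at least $q$ and cost at least $1-q$. Always rejecting costs $n$.

(b) For $k=\max(1,dt)$ we have $\tau_k(\delta)\le t$.

(c) For $k'=\max(1,ak)$ we have $\tau_{k'}(a\delta)\le a\tau_k(\delta)$ and $k\le k'/a$.

(d) For the first inequality, use (b) when $t\ge1/d$, and $dtS(t)\le n$ otherwise. For the second, if $k\ge\log_2(1/\delta)$ then $kS(\tau_k(\delta))\le d\Phi\delta^{-1/k}\le2d\Phi$. For smaller $k$, use $S\le n$.
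\end{proof}

\subsection{Baseline approaches}\label{sec:baseline}

By Hoeffding's inequality, a majority vote of the whole crowd errs on a given point with probability at most $e^{-n\bar\gamma^2/2}$. Heinecke and Reyzin assume that the crowd is large enough for voting to be reliable. For our upper bound, we make this assumption in the form
\begin{equation}\label{eq:majority}
n\bar\gamma^2\ge C_0\ln\frac{d}{\epsilon\delta}
\end{equation}
for a sufficiently large constant $C_0$. Our lower bound does not need it.

The baseline in~\cite{HR19} uses randomly chosen workers and assigns $\tilde{\mathcal O}(d/(\epsilon\bar\gamma^2))$ tasks, where we suppress logarithms, including those in $1/\delta$. Their main bound (Theorem~10 in the arXiv version) is
\begin{equation}\label{eq:HR}
\tilde{\mathcal O}\left(\frac1{\gamma_1^2\bar\gamma^2}+\frac{n+d/\epsilon}{\gamma_1^2}\right).
\end{equation}
Its proof treats the selected worker as an Angluin--Laird oracle. This is legitimate if $\D$ has no atoms, or if a point receives new noise whenever it is drawn again, and our lower bound does not concern those settings. We take persistence to apply to points of $X$, and we require learning under every $\D$, as the PAC criterion in~\cite{HR19} does.

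\section{A lower bound for every crowd}\label{sec:lower}

Let $\C_d$ consist of the concepts on $\{1,\dots,d\}\times\mathbb N$ with at most one positive point in each row. Its VC dimension is $d$. The hard distribution is uniform on several \emph{blocks}, each consisting of $L$ points from a different row. The learner knows $\D$ and every worker's noise rate, may assign tasks on any point, and may return any function.

The proof has three parts. We first reduce a single block to a test. We then show that interleaving the blocks does not help. Finally, we choose the number and size of the blocks.

\subsection{Searching one block}

We draw the target independently on each block. With probability $1/2$ the block is all negative, and otherwise it has one uniformly random positive point. Write $\E_0$ and $\E_1$ for expectations in these two cases.

A \emph{strategy} assigns distinct tasks and then labels every point. We charge it $n$ for each point that it labels positive. For each other point, we charge the number of tasks on that point. Fix $t\in(0,1)$. For a block, let $H$ be its total charge, and let $I$ indicate that it has a positive point which the strategy labels negative. The \emph{score} of the block is
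\[
Y=\min\left(1,\;I+\frac{tH}{L\,S(t)}\right).
\]

\begin{lemma}\label{lem:block}
Every strategy for a single block has $\E Y\ge t/2$.
\end{lemma}

\begin{proof}
Modify the strategy as follows. If its next task or its output would raise the charge above $LS(t)/t$, it stops and labels every point negative. Let $H'$ and $I'$ refer to the modified strategy, run with the same randomness. Whenever the modification takes effect, $Y=1$. Hence, in all cases,
\[
I'\le Y\qquad\text{and}\qquad \frac{tH'}{LS(t)}\le Y.
\]

We build a test from the modified strategy. Place the given point at a uniformly random position in the block, with the guess playing the role of the label $-1$. Simulate the answers on the other $L-1$ points as if they were negative. Accept if and only if the strategy labels the given point negative.

If the guess is right, the block is all negative and the position is independent of the run, so the cost of the test is $\E_0H'/L$. If the guess is wrong, the block has one uniformly random positive point, so the miss probability is $\E_1I'$. By the definition of $S$, either $\E_1I'>t$ or $\E_0H'\ge LS(t)$. Thus $\E_1Y\ge t$ or $\E_0Y\ge t$.
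\end{proof}

\subsection{Searching many blocks}

A bound on the expected score is not enough, since a PAC learner may fail completely with probability $\delta$. The next lemma lets us control both tails.

\begin{lemma}\label{lem:product}
Partition the blocks into parts. Let $f_i\ge0$ be a function of the target, the answers, the tasks, and the output on part $i$. Let $a_i$ and $b_i$ be the minimum and maximum of $\E f_i$ over strategies for part $i$ alone. Then every strategy for the whole instance satisfies
\[
\prod_ia_i\le\E\prod_if_i\le\prod_ib_i.
\]
\end{lemma}

\begin{proof}
Fix the strategy's coins. A transcript specifies certain entries of the answer table in each part. Given the transcript, the parts therefore remain independent, each conditioned only on its own revealed entries.

Let $V_i$ be the largest conditional expectation of $f_i$ that can be obtained by continuing on part $i$ alone. A task in part $i$ changes only $V_i$, and does not increase it in expectation. So $\prod_iV_i$ is a supermartingale that starts at $\prod_ib_i$ and runs for a bounded number of steps. When the strategy stops, conditional independence shows that the conditional expectation of $\prod_if_i$ is at most $\prod_iV_i$. This proves the upper bound. Replacing the largest expectation by the smallest gives a submartingale and the lower bound.
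\end{proof}

\begin{lemma}\label{lem:groups}
Let $t\in(0,1)$, and let $g,r$ be positive integers with $gr\le d$ and $(1-e^{-rt/5})^g>\delta$. If $\C_d$ can be learned with $Q$ tasks, then
\[
Q\ge\frac{g\max(1,rt)\,S(t)}{1600\,\epsilon}-3nd.
\]
\end{lemma}

\begin{proof}
Let $m=(g/2)\max(1,rt/20)$ and $L=\lfloor m/(\epsilon gr)\rfloor$. We will show that
\begin{equation}\label{eq:budget}
Q+2ngr>grLS(t)/40.
\end{equation}
This implies the lemma, because $grL\ge m/\epsilon-d$, $m\ge g\max(1,rt)/40$, and $S(t)\le n$.

Suppose that Equation~\ref{eq:budget} fails, so that $L\ge1$. Take $g$ groups of $r$ blocks each. Any hypothesis that errs on at least $m$ of these $grL$ points has error at least $\epsilon$. We may stop the learner before it exceeds $Q$ tasks. An output with more than $2gr$ positive points on the support has more than $gr\ge m$ mistakes, so we may replace it by the all-negative output. Neither change increases the failure probability. The total charge is now always at most $Q+2ngr\le grLS(t)/40$.

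For $y\in[0,1]$ we have $e^{-y}\le1-0.6y$. By Lemma~\ref{lem:block} and the upper bound in Lemma~\ref{lem:product}, the scores of any strategy for one group satisfy $\E e^{-\sum Y}\le e^{-0.3rt}$. By Markov's inequality,
\[
\Pr\left[\sum Y>rt/10\right]\ge1-e^{-rt/5}.
\]
Now apply the lower bound in Lemma~\ref{lem:product}, with the groups as parts and the indicators of these events as the $f_i$. With probability greater than $\delta$, every group has total score above $rt/10$.

At least $g/2$ groups have charge at most $rLS(t)/20$. On the event just described, each of these has $\sum I>rt/20$, and hence at least $\max(1,rt/20)$ mistakes. The learner therefore makes at least $m$ mistakes with probability greater than $\delta$. The same must hold for some fixed target, which is a contradiction.
\end{proof}

\subsection{The resulting task bound}

\begin{theorem}\label{thm:lower}
For every crowd and every $d\ge1$, learning $\C_d$ requires
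\[
\Omega\left(\frac{\Psi(d,10\delta)}{\epsilon}\right)-3nd
\]
tasks. This holds even if the noise rates are known and $\D$ is a known uniform distribution on a finite set.
\end{theorem}

\begin{proof}
Fix $k\in[1,d]$. Let $\beta=(10\delta)^{1/k}$ and $t=\tau_k(10\delta)=k\beta/d$. It suffices to find $g$ and $r$ that satisfy the hypotheses of Lemma~\ref{lem:groups} and have $g\max(1,rt)\ge k/40$.

If $k\le20$ or $\beta\ge1/2$, take $g=1$ and $r=d$. Then $rt=k\beta\ge10\delta$, so $1-e^{-rt/5}\ge1-e^{-2\delta}>\delta$. Also, $\max(1,rt)\ge k/20$.

Otherwise, take $g=\lfloor k/20\rfloor\ge k/40$ and $r=\lfloor d/g\rfloor\ge10d/k$. Then $1-e^{-rt/5}\ge1-e^{-2\beta}\ge\beta$, and $\beta^g\ge\beta^k>\delta$.
\end{proof}

\section{A matching learning algorithm}\label{sec:upper}

Our algorithm has three steps. As in~\cite{HR19}, the first obtains ground truth by voting, which we use to construct nearly optimal tests. The second learns a preliminary hypothesis from half of the points. The third checks its predictions on the heavy points of the other half. Splitting the points ensures that each guess is independent of the persistent noise used to check it.

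\begin{algorithm}[h]
\caption{Learning under Persistent Noise (Informal)}\label{alg}
\textbf{Input}: $n$ workers, a pool of unlabeled points\\
\textbf{Output}: a concept in $\C$\\
\nl vote on a few distinct points, estimate the noise rates, and construct tests\\
\nl split the other points in two at random, and learn a hypothesis on one half by repeatedly catching and correcting its mistakes\\
\nl label the other half with this hypothesis, checking heavier points more carefully; repeat Steps 2 and 3 with the halves exchanged, and return the concept closest to the resulting labels
\end{algorithm}

Throughout this section, we assume Equation~\ref{eq:majority} and $d\ge\log_2(1/\delta)$. Set $\delta_0=\delta/100$ and $N=2000d/\epsilon$. Note that $d\ge7$ and $2^{-2d}\le\delta_0$.

The pool consists of $M=\mathcal O(d\log(1/\epsilon)/\epsilon)$ draws from $\D$. By the standard relative deviation bound~\cite{BEHW89}, with probability at least $1-\delta_0$, every concept that errs on at most an $\epsilon/2$ fraction of the pool has true error less than $\epsilon$. From now on we fix the pool, and let $\mu(x)$ be the fraction of its draws equal to $x$.

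By Equation~\ref{eq:majority}, with probability at least $1-\delta_0$ the majority is correct on every point of the pool. We therefore analyze an idealized execution in which every vote of the whole crowd returns the true label. We do not condition on this event; we add $\delta_0$ to the failure probability at the end.

We use the following form of the Chernoff bound. If $Z$ is a sum of independent variables with values in $[0,n]$, then
\begin{equation}\label{eq:chernoff}
\Pr[Z>2\E Z+ns]\le e^{-s}.
\end{equation}

\subsection{Constructing tests by majority voting}

Let $t_0=\delta_0/(200d)$, $\kappa=\min(t_0/16,1/n)$, and $T=\lceil(n/\kappa)\ln(2n/\delta_0)\rceil$. We ask all workers about the first $T$ distinct points of the pool. If there are no other points, we return a concept consistent with the votes. Otherwise, let $\hat\eta_i$ be the fraction of these points on which $w_i$ disagrees with the vote. The \emph{test of level $t$} is the cheapest test with miss probability at most $t/4$, where both quantities are computed using the rates $\hat\eta_i$.

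\begin{lemma}\label{lem:calibrate}
With probability at least $1-\delta_0$, for every $t\in[t_0,1]$ the test of level $t$ has true miss probability at most $t$ and true cost at most $11S(t/16)$.
\end{lemma}

\begin{proof}
Let $P$ and $\hat P$ be the distributions of the set of erring workers under the true and estimated rates. By the relative entropy form of the Chernoff bound, $\mathrm{KL}(\hat\eta_i\|\eta_i)>\kappa/n$ has probability at most $2e^{-T\kappa/n}\le\delta_0/n$. So with probability at least $1-\delta_0$,
\[
\sum_y\Big(\sqrt{P(y)}-\sqrt{\hat P(y)}\Big)^2\le\mathrm{KL}(\hat P\|P)\le\kappa.
\]
Since $P\le2\hat P+2(\sqrt P-\sqrt{\hat P})^2$, every function $f$ with values in $[0,b]$ then satisfies $\E_Pf\le2\E_{\hat P}f+2b\kappa$. The same holds with $P$ and $\hat P$ exchanged.

The test attaining $S(t/16)$ thus has estimated miss probability at most $t/8+2\kappa\le t/4$ and estimated cost at most $2S(t/16)+2$. It follows that the selected test has true miss probability at most $t/2+2\kappa\le t$ and true cost at most $4S(t/16)+6$. Finally, $S(t/16)\ge15/16$.
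\end{proof}

We condition on an outcome of Step 1 for which the lemma's conclusion holds. Let $U$ be the set of distinct pool points not used so far. Their noise is independent of Step 1. To \emph{check} a guess at level $t$, we run the test of level $t$. If it accepts, we keep the guess. If it rejects, we complete the vote of the whole crowd and use its result. A right guess is thus never changed, and a wrong guess is corrected with probability at least $1-t$.

\subsection{Learning from caught mistakes}

We first need a sampling lemma. For a weight function $\pi$, we write $\pi(A)=\sum_{x\in A}\pi(x)$.

\begin{lemma}\label{lem:net}
Let $\mathcal A$ be a family of subsets of a finite set $E$, containing $\emptyset$ and of VC dimension at most $d$. Let $F$ contain each $x\in E$ independently with probability $\pi(x)$. With probability at least $1-2^{-s}$, every $A\in\mathcal A$ disjoint from $F$ satisfies
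\[
\pi(A)\le6d+s+\pi(E)/20.
\]
\end{lemma}

\begin{proof}
Let $A_F$ maximize $\pi(A)$ among members of $\mathcal A$ disjoint from $F$. Let $F'$ be an independent copy of $F$, let $G=F\cup F'$, and let $\mathcal A_G=\{A\cap G:A\in\mathcal A\}$. By Jensen's inequality,
\[
\E\,2^{\pi(A_F)}\le\E\,2^{|A_F\cap F'|}\le\E\sum_{B\in\mathcal A_G}2^{|B|}\,\mathbf 1[B\cap F=\emptyset].
\]
Given $G$, its points lie outside $F$ independently, each with probability at most $1/2$. So the right side is at most $\E|\mathcal A_G|$. Sauer's lemma gives $|\mathcal A_G|\le\sum_{i\le d}\binom{|G|}{i}\le64^d(1+1/64)^{|G|}$. Hence
\[
\E\,2^{\pi(A_F)}\le64^de^{\pi(E)/32}\le2^{6d+\pi(E)/20},
\]
and Markov's inequality finishes the proof.
\end{proof}

We now specify Step 2. Give each $x\in U$ the weight $v(x)=\min(1,N\mu(x))$ and an independent uniform number $z_x\in(0,1)$. Let $J=\lceil\log_2N\rceil$, $p_{-1}=0$, and $p_j=2^{j-J-1}$ for $0\le j\le J+1$. Define
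\[
U_j=\{x\in U:z_x>p_{j-1}v(x)\}\qquad(0\le j\le J+1).
\]
Start with any fixed $h_0\in\C$. In round $j=0,\dots,J$, check the guess $h_j(x)$ at level $1/2$ for each $x\in U_j\setminus U_{j+1}$. Among the concepts that agree with the corrections made in this round, let $h_{j+1}$ minimize
\[
v(\{x\in U_j:h_{j+1}(x)\ne h_j(x)\}).
\]
Write $E_j=\{x\in U_j:h_j(x)\ne c(x)\}$. Every point with $z_x>1/2$ belongs to $U_{J+1}$ and receives no tasks in this step.

\begin{lemma}\label{lem:train}
With probability at least $1-2\delta_0$, we have $v(E_{J+1})\le200d$, and Step 2 assigns
$\mathcal O(\Psi(d,\delta)/\epsilon+nd\log^2(d/\epsilon))$ tasks.
\end{lemma}

\begin{proof}
Let $s_j=2d+J-j+1$, so that $\sum_{j=0}^J2^{-s_j}\le\delta_0$. Condition on the rounds before round $j$. They determine $U_j$ and $h_j$, and reveal nothing about the noise on $U_j$. Each $x\in U_j$ is checked in round $j$ independently, with probability
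\[
\frac{(p_j-p_{j-1})v(x)}{1-p_{j-1}v(x)}\in\left[\frac{p_jv(x)}2,\;p_jv(x)\right].
\]
Each $x\in E_j$ is therefore corrected independently with probability at least $\pi(x)=p_jv(x)/4$. For the analysis, thin the set of corrected points so that the probabilities are exactly $\pi(x)$.

The set $A=\{x\in E_j:h_{j+1}(x)\ne c(x)\}$ contains no corrected point. Apply Lemma~\ref{lem:net} to the error sets of concepts in $\C$, restricted to $E_j$. With probability at least $1-2^{-s_j}$,
\[
p_jv(A)\le4(6d+s_j)+p_jv(E_j)/20.
\]
Let $B$ be the set of mistakes of $h_{j+1}$ on $U_j\setminus E_j$. On $U_j$, the hypotheses $h_{j+1}$ and $h_j$ differ on a set of weight $v(E_j)-v(A)+v(B)$. The target was a candidate for $h_{j+1}$, and it differs from $h_j$ on weight $v(E_j)$. Hence $v(B)\le v(A)$, and $v(E_{j+1})\le2v(A)$. In terms of $e_j=p_jv(E_j)$, this gives
\[
e_{j+1}\le16(8d+J-j+1)+e_j/5.
\]
Since $e_0\le p_0N\le1$ and $d\ge2$, induction yields $e_j\le200(d+J+1-j)$. As $p_{J+1}=1$, we obtain $v(E_{J+1})\le200d$.

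Given the earlier rounds, the expected number of tasks in round $j$ is at most $11p_jNS(1/32)+ne_j$, where the two terms account for right and wrong guesses. Apply Equation~\ref{eq:chernoff} with $s=s_j$ and sum over $j$. Outside a further event of probability $\delta_0$, the total is $\mathcal O(NS(1/32)+n(d+J)J)$. By Lemma~\ref{lem:basic}(b), $dS(1/32)\le32\Psi(d,\delta)$.
\end{proof}

\subsection{Checking the heavy points}

Step 3 labels the half $U'=\{x\in U:z_x>1/2\}$. Call $x$ \emph{heavy} if $N\mu(x)\ge1$. Points of $U'$ that are not heavy receive the label $h_{J+1}(x)$. For each heavy $x\in U'$, we check this label at level
\[
t_x=\frac{\tau_{k_x}(\delta_0)}{200},\qquad\text{where}\qquad k_x=\max\left(1,\frac d{N\mu(x)}\right).
\]
Note that $k_x\in[1,d]$ and $t_x\ge t_0$.

\begin{lemma}\label{lem:check}
Condition on all the $z_x$ and on an outcome of Step 2 with $v(E_{J+1})\le200d$. With probability at least $1-3\delta_0$, the mislabeled points of $U'$ have $\mu$-mass at most $202d/N$, and Step 3 assigns
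$\mathcal O(\Psi(d,\delta_0/3200)/\epsilon+nd)$ tasks.
\end{lemma}

\begin{proof}
The mistakes of $h_{J+1}$ on points of $U'$ that are not heavy have mass at most $200d/N$. It also errs on at most $200d$ heavy points of $U'$. For each such point, let $I_x$ indicate that the check misses the mistake. These indicators are independent, and $\E I_x\le t_x$.

Points with $k_x=1$ have $t_x=\delta_0/(200d)$. With probability at least $1-\delta_0$, none of them is missed. For the others, put $u_x=1/k_x=N\mu(x)/d$ and $\lambda=\ln(1/\delta_0)$. Then
\[
t_x(e^{\lambda u_x}-1)=\frac{1-e^{-\lambda u_x}}{200du_x}\le\frac\lambda{200d}.
\]
Consequently $\E\exp(\lambda\sum u_xI_x)\le e^\lambda$, and $\Pr[\sum u_xI_x>2]\le e^{-\lambda}=\delta_0$. Outside these two events, the missed mass is at most $2d/N$.

By Lemmas~\ref{lem:calibrate} and~\ref{lem:basic}(c), checking a right guess at $x$ takes $\mathcal O(\Psi(d,\delta_0/3200)/k_x)$ tasks in expectation. Over all heavy points, $\sum1/k_x\le N/d=2000/\epsilon$. The wrong guesses take at most $200nd$ tasks in total. Equation~\ref{eq:chernoff} with $s=2d$ completes the proof.
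\end{proof}

\subsection{Total task complexity}

To label the other half, we run Steps 2 and 3 again with $1-z_x$ in place of $z_x$, ignoring the answers from the first run. Every pool point now has a label. We return a concept whose disagreement with these labels has the least $\mu$-mass.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ such that the following holds. Suppose that $d\ge\log_2(1/\delta)$ and that the crowd satisfies Equation~\ref{eq:majority}. Then Algorithm~\ref{alg}, which is given neither $\D$ nor the noise rates, learns any class of VC dimension at most $d$ with
\[
\mathcal O\left(\frac{\Psi(d,\delta/C_1)}\epsilon+nd\log^2\frac d\epsilon+n^2\Big(n+\frac d\delta\Big)\log\frac n\delta\right)
\]
tasks. If the noise rates are known, the last term can be omitted.
\end{theorem}

\begin{proof}
Step 1 assigns at most $nT$ tasks, which gives the last term. With known rates, we skip it and use the optimal tests directly. Lemmas~\ref{lem:train} and~\ref{lem:check} apply to each of the two runs separately and give the other two terms. We combine the runs by a union bound, so their dependence does not matter.

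The final labels are wrong on mass at most $404d/N$. The returned concept is at least as close to them as the target is, so it errs on mass at most $808d/N<\epsilon/2$. Its true error is therefore less than $\epsilon$. The pool, the votes, and Lemma~\ref{lem:calibrate} each contribute $\delta_0$ to the failure probability, and each run contributes $5\delta_0$. The total is $13\delta_0<\delta$.
\end{proof}

The terms involving $\Psi$ dominate in both Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} once $1/\epsilon$ exceeds a fixed polynomial in $n$, $d$, and $1/\delta$. This is compatible with Equation~\ref{eq:majority} whenever $n\bar\gamma^2$ is at least a large constant times $\ln(nd/\delta)$. The bounds then match until $\epsilon$ is exponentially small in $n\bar\gamma^2$.

\section{Comparison to baseline and to other work}

We now evaluate $\Psi$, first for a crowd with a single good worker and then for arbitrary crowds.

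\subsection{One expert in a weak crowd}

\begin{theorem}\label{thm:one}
Let $\delta\le1/4$. Suppose that one worker has noise rate $\eta\le1/4$, the others have advantage $\gamma\in(0,1/2]$, and $n\ge2+\gamma^{-2}\ln(d/\delta)$. Let
\[
\Lambda(\delta)=d+\frac{\eta d+\ln_+(\eta d/\delta)}{\gamma^2}.
\]
Then $\Psi(d,\delta)=\Omega(\Lambda(4\delta))$. If $\ln(1/\delta)=\mathcal O(d)$, then also $\Psi(d,\delta)=\mathcal O(\Lambda(\delta/6))$.
\end{theorem}

\begin{proof}
If $\eta=0$, then $1-t\le S(t)\le1$ and the claim follows from Lemma~\ref{lem:basic}(b). Assume that $\eta>0$.

\emph{Lower bound.} Fix a test and $m\le n-2$. Let $A_m$ be the event that the test accepts after asking at most $m$ weak workers. Outside $A_m$, its charge is at least $m+1$. Condition on whether the expert agrees with the guess, whether or not the test asks. Then $A_m$ depends only on the test's coins and on $m$ independent weak answers. For one weak answer, the likelihood ratio between a right and a wrong guess, in either order, has second moment $(1+3\gamma^2)/(1-\gamma^2)\le e^{6\gamma^2}$. By Cauchy--Schwarz, if $A_m$ or its complement has conditional probability at least $1/2$ in one case, then it has conditional probability at least $e^{-6m\gamma^2}/4$ in the other.

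First suppose that the miss probability is at most $1/4$, and take $m=\lfloor\gamma^{-2}\rfloor$. Given a wrong guess with which the expert disagrees, $A_m$ has probability at most $1/3$. So given a right guess with which the expert disagrees, $A_m$ fails with probability at least $e^{-6}/4$. The expert disagrees with a right guess with probability $\eta$, and hence
\[
S(1/4)\ge\frac{\eta}{4e^6\gamma^2}.
\]

Next let $t=\delta/d$, suppose that $\eta>4t$, and take $m=\lceil\ln(\eta/(4t))/(6\gamma^2)\rceil-1$. If a test has cost at most $(m+1)/4$, then $A_m$ has probability at least $3/4$ on a right guess, and at least $1/2$ given also that the expert agrees. Its miss probability is then at least $\eta e^{-6m\gamma^2}/4>t$. Hence
\[
S(\delta/d)\ge\frac{\ln_+(\eta d/(4\delta))}{24\gamma^2}.
\]
The lower bound follows from these two inequalities, $S(1/4)\ge3/4$, and Lemma~\ref{lem:basic}(b).

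\emph{Upper bound.} For $s<1$, Wald's test with parameter $s$ asks weak workers until agreements exceed disagreements by $b=\lceil\ln(1/s)/(2\gamma)\rceil$, and then accepts. It rejects if the workers run out. By the gambler's ruin formulas, it misses with probability at most $((1-\gamma)/(1+\gamma))^b\le s$. On a right guess, it asks at most $b/\gamma\le\ln(e/s)/\gamma^2$ workers in expectation. For $s\ge1$, it accepts at once.

Our test asks the expert first. It then runs Wald's test with $s=t/(2\eta)$ if the expert agrees, and with $s=t/2$ otherwise. It misses with probability at most $t$, and it rejects only after asking all $n$ workers. Thus
\[
S(t)\le1+\frac{\eta\ln(6/t)+\ln_+(6\eta/t)}{\gamma^2}.
\]
Substitute $t=\tau_k(\delta)$ and multiply by $k$. We have $k\ln(6/t)=k\ln(6d/k)+\ln(1/\delta)=\mathcal O(d)$. With $a=6\eta d$, we also have $k\ln(6\eta/t)=k\ln(a/k)+\ln(1/\delta)$. This is at most $a+\ln(a/\delta)$ if $a\ge1$, and at most $\ln(a/\delta)$ if $a<1$.
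\end{proof}

Together with Theorems~\ref{thm:lower} and~\ref{thm:upper}, this proves Equation~\ref{eq:intro}. It also gives a polynomial gap between the true task complexity and Equation~\ref{eq:HR}.

\begin{corollary}\label{cor:counter}
Fix $d\ge1$ and $\delta=1/100$. For all sufficiently small $\epsilon$, there is a crowd satisfying Equation~\ref{eq:majority} for which the bound in Equation~\ref{eq:HR} is $\tilde{\mathcal O}(d/\epsilon)$, while learning $\C_d$ requires
\[
\Omega\left(\frac d{\epsilon\bar\gamma^2}\right)=\Omega\left(\frac d{\epsilon^2}\right)
\]
tasks.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:one}, take $\eta=1/4$, $\gamma=\sqrt\epsilon$, and $n=\lceil C_0\epsilon^{-1}\ln(d/(\epsilon\delta))\rceil$. Then $\gamma_1=1/2$ and $\bar\gamma=\Theta(\gamma)$. Theorem~\ref{thm:lower} gives $\Omega(d/\epsilon^2)-3nd$ tasks.
\end{proof}

The same example applies to the top-$K$ bound (with $K=1$) and the asymmetric-noise bound of~\cite{HR19}, their Theorems~12 and~15. It does not contradict their bound for crowds with a perfect worker. Equation~\ref{eq:intro} shows how close to perfect a lone expert has to be: a leading term of $\mathcal O(d/\epsilon)$ requires $\eta=\mathcal O(\gamma^2)$.

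\subsection{A formula for arbitrary crowds}

By Lemma~\ref{lem:basic}, if $d\ge8n\log_2(1/\delta)$, then both $\Psi(d,10\delta)$ and $\Psi(d,\delta/C_1)$ are $\Theta(d\Phi)$. The leading term of the task complexity is then $\Theta(\Phi d/\epsilon)$, with no slack in $\delta$. Thus $\Phi$ is the coefficient that replaces $1/\gamma_1^2$ in Equation~\ref{eq:HR}. To estimate it, define
\[
\rho_m=\prod_{i=1}^m4\eta_i(1-\eta_i)=\prod_{i=1}^m(1-\gamma_i^2),\qquad R=\sum_{m=0}^{n-1}\rho_m.
\]
One can read $R$ as the expected number of workers consulted, from best to worst, if worker $i$ settled the question with probability $\gamma_i^2$.

\begin{theorem}\label{thm:formula}
For every crowd and every $0\le m<n$ with $\rho_m>0$,
\begin{equation}\label{eq:single}
\Phi=\Omega\left(\frac{(m+1)\rho_m}{(1+\ln(1/\rho_m))^2}\right).
\end{equation}
Moreover, $\Phi\le R=\mathcal O(\Phi\log^3(2n))$.
\end{theorem}

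\begin{proof}
If $\gamma_1=1$, then $R=1$ and $1/4\le\Phi\le1$, so assume that $\gamma_1<1$. Let $y_i=1$ if $w_i$ agrees with the guess, and $y_i=-1$ otherwise. The value $y_i$ has probability $(1+\gamma_iy_i)/2$ on a right guess and $(1-\gamma_iy_i)/2$ on a wrong guess.

\emph{The bound $\Phi\le R$.} Ask the workers in order, and accept as soon as $V_m=\prod_{i\le m}(1-\gamma_iy_i)$ is at most $t$. Reject if this never happens. On a wrong guess, $1/V_m$ is a nonnegative martingale with mean $1$, so the maximal inequality bounds the miss probability by $t$. On a right guess, $\E V_m=\rho_m$, so the cost is at most $\sum_{m<n}\Pr[V_m>t]\le R/t$.

\emph{Reduction to the best $m$ workers.} We claim that the first $m$ tasks of any test can be simulated from $y_1,\dots,y_m$. We may assume that the test asks distinct workers. Serve a request for worker $i$ with the largest unused index $j\le\min(i,m)$, flipping $y_j$ with the probability that reduces its advantage to $\gamma_i$.

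Suppose that one of the first $m$ requests, for worker $i$, cannot be served. Let $q+1\le m$ be the smallest unused index, so that $i\le q$. The requests served by $1,\dots,q$ were also for workers in $\{1,\dots,q\}$, since $q+1$ was available to any other request. This gives $q+1$ distinct workers in $\{1,\dots,q\}$, which is impossible.

It follows that there is a function $a:\{-1,1\}^m\to[0,1]$ such that, on either kind of guess, the probability of accepting within $m$ tasks is $\E\,a(y)$.

\emph{Proof of Equation~\ref{eq:single}.} Let $\theta_i=\tanh^{-1}\gamma_i$ and $Z=\sum_{i\le m}\theta_iy_i$. With respect to the uniform distribution on $\{-1,1\}^m$, the density of $y$ is $\sqrt{\rho_m}\,e^{Z}$ on a right guess and $\sqrt{\rho_m}\,e^{-Z}$ on a wrong guess. Under the uniform distribution, $Z$ has mean $0$ and variance $\sum_i\theta_i^2$.

Put $\ell=\ln(1/\rho_m)=2\sum_i\ln\cosh\theta_i$. Since $\ln\cosh\theta\ge\min(\theta,\theta^2)/3$ for $\theta\ge0$, the variance is $\mathcal O(\ell+\ell^2)$. By Chebyshev's inequality, some event $G=\{z\le Z\le z+1\}$ has uniform probability $p=\Omega(1/(1+\ell))$.

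Set $t=\sqrt{\rho_m}\,e^{-z-1}p/2$. This is at most half the probability of $G$ on a wrong guess, so $t\le1/2$. For any test with miss probability at most $t$, the uniform expectation of $a\mathbf 1_G$ is at most $p/2$. On a right guess, the test therefore fails to accept within $m$ tasks with probability at least $\sqrt{\rho_m}\,e^zp/2$, and it is then charged at least $m+1$. Hence
\[
tS(t)\ge\frac{(m+1)\rho_mp^2}{4e},
\]
which proves Equation~\ref{eq:single}.

\emph{Summing over $m$.} The terms of $R$ with $\rho_m\le1/n$ add up to at most $1\le4\Phi$. By Equation~\ref{eq:single}, every other term is $\mathcal O(\Phi\log^2(2n)/(m+1))$. Summing gives $R=\mathcal O(\Phi\log^3(2n))$.
\end{proof}

\section{Variants and extensions}

We close with two applications and a description of the cases that our bounds leave open.

\subsection{Several experts}

In~\cite{HR19}, selecting $K$ workers serves to spread the load. Under persistent noise it has a second purpose, since each additional expert reduces the dependence on the weak crowd by a constant factor.

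\begin{corollary}
Suppose that $K$ workers have noise rate $\eta\in(0,1/4]$, the others have advantage $\gamma\in(0,1/2]$, and $n>K+\gamma^{-2}$. Let
\[
K_0=\frac{2\ln(1/\gamma)}{\ln\big(1/(4\eta(1-\eta))\big)}.
\]
If $K\ge K_0$, then $\Phi\le5$. If $K\le(1-\alpha)K_0$ for some $\alpha\in(0,1]$, then $\Phi=\Omega(\gamma^{-2\alpha}/\ln^2(1/\gamma))$.
\end{corollary}

\begin{proof}
Let $\rho=4\eta(1-\eta)\le3/4$, so that $\rho^{K_0}=\gamma^2$. Theorem~\ref{thm:formula} gives $\Phi\le R\le4+\rho^K/\gamma^2$, which proves the first claim. For the second, take $m=K+\lfloor\gamma^{-2}\rfloor$. Then $\rho_m\ge\rho^K/4\ge\gamma^{2-2\alpha}/4$, and we apply Equation~\ref{eq:single}.
\end{proof}

\subsection{Geometric concept classes}

The lower bound uses only that the class realizes every labeling of the blocks with at most one positive point per block. Familiar classes of VC dimension $\Theta(d)$ have this property.

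\begin{corollary}
Theorem~\ref{thm:lower} and Corollary~\ref{cor:counter} hold with $\C_d$ replaced by unions of at most $d$ intervals on the line, or by halfspaces in $\mathbb R^{2d}$.
\end{corollary}

\begin{proof}
For intervals, use any distinct points and put a short interval around each positive one. For halfspaces, place the blocks on the unit circles of $d$ orthogonal planes. If $u$ is the sum of the positive points, then a point $x$ of a block is positive exactly when $u\cdot x\ge1$.
\end{proof}

\subsection{Remaining regimes}

Our bounds identify the coefficient of $1/\epsilon$. We do not claim that the additive terms are optimal, and we have not optimized running time: Algorithm~\ref{alg} minimizes weighted disagreements over $\C$ and finds its tests by exhaustive optimization. When $\delta<2^{-d}$, Theorem~\ref{thm:lower} still holds and Theorem~\ref{thm:upper} applies with $\lceil\log_2(1/\delta)\rceil$ in place of $d$, but the two need not match. Finally, we leave open the upper bound for crowds whose majority vote is unreliable.

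\end{document}
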